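\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{axiom}{Axiom}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LSE}{\mathrm{LSE}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{Boltzmann Rationality without Policy IIA:\\ Four Actions Suffice, and Three Do Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The softmax policy and the soft Bellman equation were recently characterized by monotonicity and two forms of independence of irrelevant alternatives (IIA), one for the policy and one for the value of a menu \citep{pitis2026}. Policy IIA is close to assuming the softmax form outright. We show that it can be replaced by a condition that optimizing agents satisfy in general: the policy is cyclically monotone, and each action's probability rises with its Q-value. This admits arbitrary regularizers and arbitrarily correlated noise. With four or more actions, the two value axioms then force the Boltzmann policy, the Shannon entropy bonus, and the soft Bellman equation. The threshold is sharp. With three actions we find all solutions, which form a two-parameter family built from the tangent function. We assume no continuity, symmetry, or separability, and we do not assume that the value of a menu is the objective that the policy optimizes.
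\end{abstract}

\section{Introduction}

The softmax policy $\pi(a\mid s)\propto\exp(\beta Q(s,a))$ is one of many ways to randomize in reinforcement learning (RL). An agent may instead use another regularizer \citep{geist2019}, or add noise to its Q-values and take the best action. An axiomatic account of softmax should say what separates it from these competitors.

\citet[Theorem~3.1]{pitis2026} gives such an account with two independence axioms. \emph{Policy IIA} makes the odds of two actions a function of the gap between their Q-values. \emph{Value IIA} makes the probability of an action a function of the value lost when that action is removed. Given monotonicity and at least three actions, they yield the softmax policy and the log-sum-exp value. The competitors, however, are all removed by Policy IIA, through the classical argument of \citet{luce1959}. Value IIA enters only once the policy is known. Both alternative axiomatizations in that paper also keep Policy IIA.

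This paper shows that Value IIA determines the policy as well. We keep the value axioms unchanged. Of the policy we ask only that it be optimal for \emph{some} regularizer and that it respond to Q-values.

\medskip\noindent\textbf{Contributions.}
\begin{enumerate}
\item A characterization of the Boltzmann policy and the soft Bellman equation without Policy IIA, for four or more actions (Theorem~\ref{thm:main}A). Policy IIA becomes a conclusion.
\item A complete classification for three actions (Theorem~\ref{thm:main}B). It shows that the fourth action is necessary. Together, the two parts contain the earlier theorem (Corollary~\ref{cor:three}).
\item An impossibility result for other exploration rules. No responsive rule based on regularization or additive noise, other than softmax, satisfies Value IIA with any monotone value function on four or more actions (Corollary~\ref{cor:rl}).
\end{enumerate}

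\section{Optimization and the Value of an Option}\label{sec:motivation}

Suppose an agent picks $\pi(q)$ to maximize $\hat\pi\cdot q-\Omega(\hat\pi)$, where $\Omega$ is any penalty. Take Q-vectors $q^1,\dots,q^N$ and put $q^{N+1}=q^1$. At $q^{i+1}$, the policy $\pi(q^{i+1})$ does at least as well as $\pi(q^i)$. When these inequalities are summed the penalties cancel, leaving
\begin{equation}\label{eq:cm}
\sum_{i=1}^N \pi(q^i)\cdot q^i\;\ge\;\sum_{i=1}^N \pi(q^i)\cdot q^{i+1}.
\end{equation}
This is \emph{cyclic monotonicity}: the agent cannot raise its total expected Q-value by permuting its policies among states. The inequality is preserved by averaging. It therefore also holds for an agent that maximizes $q_a+\varepsilon_a$, whatever the joint law of the noise $\varepsilon$.

A map on $\R^n$ is cyclically monotone if and only if it selects subgradients of a closed proper convex function \citep[Theorem~24.8]{rockafellar1970}. So an optimizing agent comes with two functions of $q$. One is the convex potential $W$ of its policy. The other is the value $V$ that it assigns to the menu and passes to the Bellman recursion. We do not assume that they agree. With three actions they need not agree, and with four the axioms force them to, up to a constant.

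\section{From Optimization to the Soft Bellman Equation}

\subsection{Chance nodes and menus}\label{sec:setting}

We use the setting of \citet{pitis2026}. The Markov decision process (MDP) has finitely many states and a finite action set $\A$. Expected utility and dynamic consistency over deterministic plans give rewards and discounts \citep[Theorem~3]{pitis2019}. As in that setting, the resulting relation
\[
Q(s,a)=\mathrm R(s,a)+\gamma(s,a)\,\mathbb E[V(s')],\qquad 0\le\gamma(s,a)\le\bar\gamma<1,
\]
is assumed to extend to successor choice nodes.

For each nonempty menu $\B\subseteq\A$ and each $q\in\R^{\B}$, the agent has a policy $\pi^\B(q)\in\Delta(\B)$ and a real value $V(\B)$. We also write $V(q)$, and we drop the superscript $\B$ when the menu is clear. Singletons have $V(\{a\})=q_a$. Removing an action is the limit of making it very bad: for $|\B|\ge2$,
\begin{equation}\label{eq:limit}
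V(\B)\to V(\B\setminus a)\quad\text{and}\quad\pi^\B_a\to0\qquad\text{as }q_a\to-\infty .
\end{equation}
The \emph{loss} of $a$ in $\B$ is $V(\B)-V(\B\setminus a)$. We write $H$ for Shannon entropy and $\LSE(q)=\log\sum_ae^{q_a}$. Since $\pi$ denotes the policy, we write $\varpi=3.14159\ldots$

\subsection{Two axioms at choice nodes}

\begin{axiom}[Value IIA]\label{ax:iia}
There is one function $g$ such that $\pi^\B_a=g\big(V(\B)-V(\B\setminus a)\big)$ for all $|\B|\ge2$, $a\in\B$ and $q\in\R^\B$.
\end{axiom}

\begin{axiom}[Monotonicity]\label{ax:mono}
On each menu with at least two actions:
\begin{itemize}
\item[(a)] \emph{Policy.} $\pi^\B$ satisfies \eqref{eq:cm}. It is also \emph{responsive}: $\pi^\B_a$ is strictly increasing in $q_a$.
\item[(b)] \emph{Value.} $V(\B)$ is nondecreasing in every $q_a$.
\end{itemize}
\end{axiom}

Axioms~\ref{ax:iia} and~\ref{ax:mono}(b) are those of \citet{pitis2026}. Axiom~\ref{ax:mono}(a) replaces both policy axioms of that paper and is implied by them. It consists of inequalities only, and it does not relate the policies on different menus.

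\subsection{Main result}

We first describe the three-action solutions. Fix $\beta>0$ and a real number $C\le\varpi^2/4$. Let $\omega^2=C$, and set
\[
T(p)=\frac{\tan(\omega p)}{\omega},\qquad 0\le p<1 .
\]
Formulas at $C=0$ are read as limits, so that $T(p)=p$. For $C<0$ we have $T(p)=\tanh(|\omega|p)/|\omega|$. Put $w_a=e^{\beta q_a}$. On a menu of two or three actions, there is a unique $\eta>0$ for which the equations $T(\pi_a)=\eta w_a$ define a probability vector. The \emph{tangent system} $(\beta,C)$ is
\begin{equation}\label{eq:tangent}
T(\pi_a)=\eta w_a,\qquad V(\B)=\tfrac1\beta\log Z(\B),\qquad
Z(\B)=\begin{cases}\sum_{a\in\B}w_a,&|\B|\le2,\\ w_1+w_2+w_3-C\eta^2w_1w_2w_3,&\B=\{1,2,3\}.\end{cases}
\end{equation}
The choice $C=0$ gives softmax and log-sum-exp.

\begin{theorem}[Boltzmann Representation without Policy IIA]\label{thm:main}
Consider an agent as in Section~\ref{sec:setting}.

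\smallskip\noindent\textbf{(A)} If $|\A|\ge4$, then Axioms~\ref{ax:iia} and~\ref{ax:mono} hold if and only if there is $\beta>0$ such that, on every menu and for every $q$:
\begin{itemize}
\item[\textbf{(i)}] $\pi_a=e^{\beta q_a}/\sum_b e^{\beta q_b}$; \hfill{\small(Boltzmann policy)}
\item[\textbf{(ii)}] $\pi=\arg\max_{\hat\pi}\big[\hat\pi\cdot q+\frac1\beta H(\hat\pi)\big]$; \hfill{\small(entropy representation)}
\item[\textbf{(iii)}] $V=\frac1\beta\LSE(\beta q)$, so that $V(s)=\frac1\beta\LSE(\beta Q(s,\cdot))$. \hfill{\small(soft Bellman equation)}
\end{itemize}

\noindent\textbf{(B)} If $|\A|=3$, then Axioms~\ref{ax:iia} and~\ref{ax:mono} hold if and only if $(\pi,V)$ is a tangent system with $\beta>0$ and $C\le\varpi^2/4$.

\smallskip\noindent In both cases the Bellman equation has exactly one solution for each choice of parameters.
\end{theorem}

\begin{proof}
We begin with sufficiency. Softmax is responsive and is the gradient of the convex increasing function $\frac1\beta\LSE(\beta q)$. Value IIA holds with $g(x)=1-e^{-\beta x}$.

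For a tangent system, define $g$ by $e^{-\beta x}=y_C(g(x))$, where
\begin{equation}\label{eq:yC}
y_C(p)=\frac{\sin(\omega(1-p))\cos(\omega p)}{\sin\omega}=\frac12+\frac{\sin(\omega(1-2p))}{2\sin\omega}.
\end{equation}
This function decreases strictly from $1$ to $0$ on $[0,1]$. Write $T_a=T(\pi_a)$. By the addition formulas, $y_C(\pi_1)$ equals $T_2/(T_1+T_2)$ on two actions and $(T_2+T_3)/(T_1+T_2+T_3-CT_1T_2T_3)$ on three. In both cases this is $Z(\B\setminus1)/Z(\B)$, so $Z>0$ and Value IIA holds. Thus $V(\B)$ is the unique root $v>\max_aV(\B\setminus a)$ of
\begin{equation}\label{eq:rec}
\sum_{a\in\B}g\big(v-V(\B\setminus a)\big)=1,
\end{equation}
and value monotonicity follows by induction. The policy maximizes the concave function $\hat\pi\cdot q-\frac1\beta\sum_a\int_0^{\hat\pi_a}\log T$, which gives \eqref{eq:cm}. Raising $q_a$ lowers $\eta$ and hence every other probability, so the policy is responsive. Finally, $T(\pi_a)/T(1-\pi_a)\le w_a/w_b$ for $b\ne a$. Hence $\pi_a\to0$ as $q_a\to-\infty$, and the loss of $a$ tends to $0$ with it.

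\smallskip
For necessity, assume the axioms and $|\A|\ge3$. Steps~1--3 turn them into an integral identity. Steps~4--8 solve that identity by studying the boundary of the simplex. Step~9 uses the fourth action.

\step{Step 1 (Regularity).}
Losses are nonnegative by \eqref{eq:limit} and value monotonicity. If the loss of $a$ were zero, it would stay zero as $q_a$ fell, contradicting responsiveness. So losses are positive.

Fix a pair $\{a,b\}$ and $q_a$, and let $\ell(s)=V(q_a,s)-s$ be the loss of $a$ when $q_b=s$. Then $\ell(s)+s$ is nondecreasing and $\ell(-\infty)=\infty$. Given $x>\ell(s_0)$, put $s_1=\sup\{s<s_0:\ell(s)\ge x\}$. Approaching $s_1$ from the left gives $\ell(s_1)\ge x$, so $s_1<s_0$. Approaching from the right gives $\ell(s_1)\le x$. So $x$ is a loss, and $g(x)>g(\ell(s_0))$ because $\pi_a=1-\pi_b$ decreases strictly in $s$. Losses can be made arbitrarily small by lowering $q_a$. Therefore $g$ is strictly increasing on all of $(0,\infty)$, and \eqref{eq:limit} gives $g(0+)=0$ and $g(\infty)=1$.

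It follows that $V(\B)$ is the unique root of \eqref{eq:rec}. By induction, $V$ does not depend on action labels and $V(q+t\mathbf1)=V(q)+t$. Being monotone, $V$ is then $1$-Lipschitz in the sup norm. The function $\psi(t)=V(t,0)$ is an increasing homeomorphism from $\R$ to $(0,\infty)$, with $\psi(t)-\psi(-t)=t$. Define
\[
j(x)=x-\psi^{-1}(x),\qquad\text{so that}\qquad j(\psi(t))=\psi(-t),\quad g(x)+g(j(x))=1 .
\]
This $j$ is a continuous decreasing involution of $(0,\infty)$. It exchanges the two losses in a pair.

To see that $g$ is continuous, fix $x>0$ and take a menu $\{a,b,c\}$ with $q_b=0$ and $q_c\to-\infty$. By the Lipschitz bound, the limit of $V$ in \eqref{eq:limit} is locally uniform in $q_a$. So we can choose a bounded $q_a$ for which $a$ has loss exactly $x$, and then $0<\pi_c\to0$. The numbers $\pi_b=g(j(x))-\pi_c$ are values of $g$ that approach $g(j(x))$ strictly from below. Hence $g$ is left-continuous everywhere, and $g=1-g\circ j$ is also right-continuous. Put $f=g^{-1}$ and $G=1-g$. The loss of $a$ is $f(\pi_a)$, and
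\[
f(G(x))=j(x),\qquad f(1-p)=j(f(p)).
\]
Each $\pi^\B$ is now continuous. By Rockafellar's theorem it is the gradient of a convex $C^1$ function $W$.

\step{Step 2 (A dominant action reveals the gradient of $V$).}
Take $\B\ne\A$ and add an action $0$ with Q-value $t\to\infty$. Its loss is at least $t-V(\B)$, so $\pi_0\to1$ and all other losses tend to $0$. Removing the other actions one at a time gives $V(t,q)-t\to0$. These limits are uniform over $q\in\R^\B$ bounded above. We claim that
\begin{equation}\label{eq:reveal}
\text{every limit point of }\big(\pi_a/(1-\pi_0)\big)_{a\in\B}\text{ is a subgradient of $V(\B)$ at $q$.}
\end{equation}
Suppose $V(q')<V(q)$. Since $\pi_0(t,q)=g(t-V(q)+o(1))$, the difference $W(t,q')-W(t,q)$ is strictly increasing for large $t$. It tends to $0$, because the partial derivatives of $W$ in $q$ do. It is therefore eventually negative, and convexity gives $\sum_{a\in\B}\pi_a(t,q)(q'_a-q_a)<0$. A limit point $\nu\in\Delta(\B)$ thus has $\nu\cdot(q'-q)\le0$. For arbitrary $q'$, apply this to $q'-s\mathbf1$ with $s>V(q')-V(q)$. We get $\nu\cdot(q'-q)\le s$, which proves \eqref{eq:reveal}.

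In particular $\psi$ is convex, and so is $j$. Using right derivatives for now, set
\[
\iota=-j',\qquad\chi=(\psi^{-1})'=1+\iota .
\]
The function $\iota$ is positive and nonincreasing, and it tends to $0$ at infinity.

\step{Step 3 (An integral identity).}
On a menu $\{a,b,c\}$, put $\kappa_c=V(\{a,c\})+V(\{b,c\})-V(\{a,b,c\})-q_c$. For every ordering of the three actions,
\begin{equation}\label{eq:kappa}
\kappa_a+f(\pi_c)=\psi(q_c-q_a)=j\big(\kappa_c+f(\pi_a)\big).
\end{equation}
We show that $\kappa_c>0$, that $\int_0^1\chi(f(s))\,ds=\infty$, and that
\begin{equation}\label{eq:key}
\int_0^{\pi_b}\chi(\kappa_c+f(s))\,ds=\int_{\pi_a}^1\chi(\kappa_c+f(s))\,ds .
\end{equation}

\emph{Comparison functions.} Set $q_c=0$, $(u,v)=(q_a,q_b)$ and $\kappa=\kappa_c(u,v)$. Then $W_u=g(\psi(u)-\kappa)$ and $W_v=g(\psi(v)-\kappa)$. Extend $g$ by $0$ on $(-\infty,0]$, and for $k>0$ let
\[
S(u,k)=\int_{-\infty}^ug(\psi(t)-k)\,dt=\int_0^1\big(u-\psi^{-1}(k+f(s))\big)_+\,ds .
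\]
On $\{u\ge0,\ v\le v_0\}$, both $\psi(u)-u$ and $\kappa=\psi(v)-f(\pi_b)$ are bounded, since $f(\pi_b)\le V(u,v,0)-u\le V(0,v_0,0)$. On this set $|W_u-S_u|\le g(u+M)-g(u-M)$ for some $M$, and this bound is integrable. So $L(k)=\lim_{u\to\infty}[W(u,v)-S(u,k)]$ exists. It does not depend on $v$, because $W_v\to0$. Define
\begin{align}
D_k(u,v)&=L(k)+S(u,k)+S(v,k)-W(u,v)\notag\\
&=S(v,k)+\int_u^\infty\big[W_u(t,v)-g(\psi(t)-k)\big]\,dt.\label{eq:Dk}
\end{align}
This is a $C^1$ function, and both of its partial derivatives have the sign of $\kappa(u,v)-k$.

\emph{Claim 1: $D_k\ge0$.} By a \emph{path} we mean a curve $(u(t),v(t))$, $t\ge0$, with $u$ nondecreasing, $v$ nonincreasing, and $u-v$ increasing at unit speed. At each point, some direction $(s,s-1)$ with $s\in[0,1]$ is orthogonal to $\nabla D_k$. Euler polygons and the Arzel\`a--Ascoli theorem give a path from any point along which $D_k$ is constant. Along it, $u\to\infty$ or $v\to-\infty$. In the first case the integral in \eqref{eq:Dk} tends to $0$. In the second it is eventually nonnegative, because $\kappa<\psi(v)\le k$. This proves the claim.

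\emph{Claim 2: if $\kappa(P)>0$, then $\kappa$ is constant along some path from $P$.} For $h>0$ let $\Sigma=\{P+(s,s-h):0\le s\le h\}$. Suppose $\kappa\ne\kappa(P)$ on $\Sigma$. Choose $k>0$ strictly between $\kappa(P)$ and all values of $\kappa$ on $\Sigma$. For small $\epsilon>0$, take paths from $P$ and from $P+(\epsilon,\epsilon)$ along which $D_k$ is constant. The second constant minus the first has the sign of $\kappa(P)-k$. So the paths never meet, and at time $h$ the second point minus the first is still a positive multiple of $(1,1)$. The segment joining these two points is close to $\Sigma$, where $\kappa-k$ has the opposite sign. This is a contradiction. Hence $\Sigma$ contains a point with $\kappa=\kappa(P)$. Iterating this step and letting $h\to0$ gives the required path.

\emph{The identity where $\kappa>0$.} Let $k=\kappa(P)>0$. On the path from Claim~2 we have $\nabla D_k=0$, so $D_k$ is constant. Since $\psi(v)=k+f(\pi_b)>k$, the coordinate $v$ stays bounded. Thus $u\to\infty$, $\pi_b\to0$ and $\psi(v)\to k$. Both terms in \eqref{eq:Dk} tend to $0$, so $D_k(P)=0$. By Claim~1, $k=\kappa(P)$ minimizes $k\mapsto D_k(P)$. Dominated convergence gives
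\[
L(k)-L(k')=\int_0^1\big[\psi^{-1}(k+f(s))-\psi^{-1}(k'+f(s))\big]\,ds .
\]
The concave function $\psi^{-1}$ is Lipschitz away from $0$ and differentiable off a countable set, and $f$ is injective. We may therefore differentiate $L$ and $S$ under the integral sign. At the minimum,
\[
0=\partial_kD_k(P)=\Big(\int_0^1-\int_0^{\pi_a}-\int_0^{\pi_b}\Big)\chi(k+f(s))\,ds,
\]
which is \eqref{eq:key}.

\emph{Positivity.} Take $q_a=q_b$. Then $\pi_b<\frac12$ and $\kappa_a=f(\frac12)-f(\pi_b)>0$. Identity \eqref{eq:key} with permuted labels gives $\int_0^{\pi_c}\chi(f(s))\,ds\ge\frac12$. Letting $q_c\to-\infty$ shows that $\chi\circ f$ is not integrable at $0$. By symmetry, the open set $\{\kappa_c>0\}$ is nonempty. On approaching a boundary point of it, the left side of \eqref{eq:key} would diverge by Fatou's lemma while the right side stayed bounded. So there is no boundary point, and $\kappa_c>0$ everywhere.

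\step{Step 4 (Two limits and a tail bound).}

\emph{The vertex limit.} Fix $q_b,q_c$, put $x=\psi(q_b-q_c)$, and let $q_a\to\infty$. Write $\theta=\pi_b+\pi_c=G(X)$, where $X$ is the loss of $a$. It takes all large values. Since $\kappa_c=x-f(\pi_b)$ and $\chi(\infty)=1$, identity \eqref{eq:key} gives $\pi_b/\theta\to1/\chi(x-)=\psi'_-(q_b-q_c)$. Likewise $\pi_c/\theta\to\psi'_-(q_c-q_b)=1-\psi'_+(q_b-q_c)$. These limits sum to $1$, so $\psi$ and $j$ are $C^1$, and $\iota(j(x))=1/\iota(x)$. Define
\[
m(x)=\frac1{\chi(x)},\qquad\mu(x)=1-m(x)=m(j(x)),\qquad\text{so that }\iota=\mu/m .
\]
By Step~2, $q_a-V(\{b,c\})=X+o(1)$. With \eqref{eq:kappa}, we obtain
\begin{equation}\label{eq:vertex}
\begin{aligned}
\pi_b/\theta&\to m(x),&\qquad\kappa_a+f(\pi_b)&=j\big(X+j(x)+o(1)\big),\\
\pi_c/\theta&\to\mu(x),&\kappa_a+f(\pi_c)&=j\big(X+x+o(1)\big).
\end{aligned}
\end{equation}

\emph{The edge limit.} For $p\in(0,1)$ and $k>0$, there is a menu with $\pi_b=p$ and $\kappa_c=k$. Indeed, fix $\psi(q_b-q_c)=k+f(p)$. As $q_a$ runs over $\R$, the probability $\pi_b$ moves continuously from $g(k+f(p))>p$ to $0$. Write $r=\pi_c$ for such a menu. Equations \eqref{eq:key} and \eqref{eq:kappa} give
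\begin{align}
r&=\int_0^p\iota(k+f(s))\,ds-\int_0^{p+r}\iota(k+f(1-s))\,ds,\label{eq:A}\\
\kappa_a+f(r)&=j\big(k+f(1-p-r)\big),\label{eq:K}\\
\int_0^r\chi(\kappa_a+f(s))\,ds&=\int_p^1\chi(\kappa_a+f(s))\,ds .\label{eq:B}
\end{align}
Let $k\to\infty$ with $p$ fixed. Then $r\le\iota(k)\to0$ and $\kappa_a\to0$. The right side of \eqref{eq:B} tends from below to
\[
I(p)=\int_p^1\chi(f(s))\,ds .
\]

\emph{The tail bound.} We claim that
\begin{equation}\label{eq:tail}
\iota(x)/j(x)\text{ is bounded above and away from $0$ as }x\to\infty .
\end{equation}
By \eqref{eq:K} and \eqref{eq:B}, $r\le I(p)\,\iota(k+f(1-p-r))$. With $p=\frac13$ and $k$ large, \eqref{eq:A} then gives
\[
\tfrac16\,\iota\big(k+f(\tfrac16)\big)\le\big(I(\tfrac13)+1\big)\,\iota\big(k+f(\tfrac12)\big).
\]
By iteration, $\iota(k)=O(\iota(k+h))$ for every fixed $h$. In particular $\iota(k)=O(j(k))$.

For the other direction, take $\epsilon>0$ below the average slope of $g$ on $[f(\frac23),f(\frac34)]$. Choose $p$ so that $f(p)$ minimizes $g(x)-\epsilon x$ on this interval. Then $g(f(p)+h)\ge p+\epsilon h$ for small $h>0$. In the pair $\{a,b\}$, action $b$ has probability $g(\kappa_a+f(p))$ and action $a$ has probability $g(\kappa_b+f(\pi_a))>\pi_a$. These sum to $1$. So for some $c>0$ and all large $k$,
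\[
r\ge\epsilon\kappa_a\ge\epsilon(\kappa_a-\kappa_b)=\epsilon\big[j(k+f(\pi_a))-j(k+f(p))\big]\ge2c\,\iota(k).
\]
The last inequality uses $\pi_a<\frac12<p$ and the previous paragraph. Now fix $h$ with $G(h)<\min(c,p)$. By \eqref{eq:A},
\[
r\le p\,\iota(k)-(p-G(h))\,\iota(k+h)\le\iota(k)-\iota(k+h)+c\,\iota(k).
\]
Hence $\iota(k+h)\le(1-c)\,\iota(k)$ for large $k$. Summing gives $j(k)=O(\iota(k))$, which proves \eqref{eq:tail}.

We use three consequences. At infinity, $j(x')\sim j(x)$ if and only if $x'-x\to0$. The ratio $\iota(x+t)/\iota(x)$ decays exponentially in $t$, uniformly for large $x$. And $\xi\chi(\xi)$ is bounded as $\xi\to0$.

\emph{Notation and target.} In each of the two cases below we find a rate $\beta>0$. We then multiply all Q-values and menu values by $\beta$, which makes the rate $1$. In these units we use $x$ and $p=G(x)$ as interchangeable arguments, and set
\[
z=e^{-x}=e^{-f(1-p)},\qquad y=e^{-j(x)}=e^{-f(p)},\qquad R(p)=\int_0^p\big(y(s)-z(s)\big)\,ds .
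\]
Replacing $p$ by $1-p$ exchanges $y$ and $z$. So $R(p)=R(1-p)>0$. Also $R(p)\sim p$ as $p\to0$, and $dI/dp=-1/\mu$. Steps~5--7 show that, for some $\lambda\ge0$,
\begin{equation}\label{eq:target}
y+z=1,\qquad R\,\frac{dz}{dp}=2yz-\lambda R .
\end{equation}

\step{Step 5 (The case $\liminf_{p\to0}f(p)/p>0$).}
In the vertex limit, \eqref{eq:key} and Fatou's lemma give
\[
\pi_c\,\chi(\kappa_a)\ge\int_{\pi_b}^1\chi(\kappa_a+f(s))\,ds\to\infty .
\]
So $\kappa_a=o(\pi_c)=o(f(\pi_c))$. By \eqref{eq:vertex} and \eqref{eq:tail}, $f(\pi_c)=j(X+x+o(1))$, that is, $\pi_c=G(X+x+o(1))$. Since $G$ is monotone and $\mu$ is continuous, it follows that $G(X+x)/G(X)\to\mu(x)$ for every $x>0$. Such a limit is multiplicative in $x$, so $\mu(x)=e^{-\beta x}$ with $\beta>0$.

Normalize $\beta=1$. Then $\mu=z$ and $m=y$, so $y+z=1$. Hence $j(x)\sim\iota(x)\sim e^{-x}$ at infinity, and $\chi(\xi)\sim1/\xi$ at $0$. From $f\circ G=j$ we get $f(s\theta)/f(\theta)\to s$ as $\theta\to0$, locally uniformly in $s>0$.

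In the edge limit put $\tau=e^{-k}$. By \eqref{eq:A}, $r/\tau\to R(p)$. By \eqref{eq:K}, $f(r)=O(\tau)$, so $f(\tau)/\tau$ is bounded. Fix a sequence of $\tau$ along which $f(\tau)/\tau\to\lambda\in(0,\infty)$. Along it, $\kappa_a/\tau\to z-\lambda R\ge0$ for every $p$. Rescale $s$ by $\tau$ on the left of \eqref{eq:B}. Fatou's lemma shows that $z>\lambda R$, and bounded convergence then gives
\[
\int_0^R\frac{ds}{z-\lambda R+\lambda s}=I,\qquad\text{that is,}\qquad\lambda R=z\,(1-e^{-\lambda I}).
\]
So $z$ is $C^1$ in $p$. Differentiating, with $dI/dp=-1/z$, gives \eqref{eq:target}.

\step{Step 6 (The case $\liminf_{p\to0}f(p)/p=0$: a power law).}
Take $p_n\to0$ with $\epsilon_n=f(p_n)/p_n\to0$. Choose $k_n\to\infty$ with $\iota(k_n)=p_n\sqrt{\epsilon_n}$. By \eqref{eq:tail} and Helly's selection theorem, we may assume that $\iota(k_n+t)/\iota(k_n)\to E(t)$ for all real $t$, where $E$ is positive and nonincreasing.

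Use the edge limit with $k=k_n+t$. Eventually $r\le\iota(k)\le p_n$, so $f(r)=o(\iota(k_n))$. By \eqref{eq:K} and \eqref{eq:tail}, every argument of $\chi$ on the left of \eqref{eq:B} is $j(k+f(1-p)+o(1))$. So $r/\iota(k+f(1-p)+o(1))\to I(p)$. Comparing with \eqref{eq:A}, we obtain
\begin{equation}\label{eq:E}
\int_0^p\big[E(t+f(s))-E(t+f(1-s))\big]\,ds=I(p)\,E(t+f(1-p))
\end{equation}
whenever $E$ is continuous at $t+f(1-p)$. The left side is continuous in $t$, so the monotone function $E$ has no jumps and \eqref{eq:E} always holds. The left side is also unchanged by $p\mapsto1-p$. Thus $E(t+f(1-p))/E(t+f(p))=I(1-p)/I(p)$ does not depend on $t$. Since $f(1-p)-f(p)$ ranges over $\R$ and $I$ is strictly decreasing, $E(t)=e^{-\beta t}$ with $\beta>0$.

Normalize $\beta=1$. Then \eqref{eq:E} says $R=zI$. So $z$ is $C^1$ in $p$, and differentiation gives $I\,dz/dp=y+z/\iota>0$. In terms of $x$,
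\begin{equation}\label{eq:C}
R=g'(x)\,(y+z/\iota),\qquad\frac{d\log R}{dx}=-\frac{y-z}{y+z/\iota}.
\end{equation}
Since $R\sim G$ at infinity, $-G'/G\sim1/(1+z/\iota)$. Pass to a subsequence with $e^{-k_n}/\iota(k_n)\to\sigma\in[0,\infty]$, and put $\rho=1+\sigma$. Then
\[
G(k_n+t)/G(k_n)\to e^{-t/\rho},\qquad j(k_n+t)/\iota(k_n)\to e^{-t},
\]
where the second limit uses the uniform exponential decay of $\iota$. Hence $f(sG(k_n))/j(k_n)\to s^\rho$ locally uniformly for $0<s<1$, with $s^\infty=0$. Now take $X=k_n$ in \eqref{eq:vertex}, subtract the two equations, and divide by $j(k_n)$. We get
\begin{equation}\label{eq:D}
m^\rho-\mu^\rho=y-z\qquad\text{for all }x>0 .
\end{equation}
This excludes $\rho=\infty$. As $x\to\infty$, it says $\rho\iota+\iota^\rho\sim j+z$. At $x=k_n$ the right side is $\sim\rho\iota$, which excludes $\rho=1$. So $0<\sigma<\infty$.

Equation \eqref{eq:D} can be solved analytically for $m$, so it is an analytic differential equation for $j$. Thus $j$ is real-analytic, and so is $g$ by \eqref{eq:C}. Differentiating \eqref{eq:D} in $x$ gives
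\begin{equation}\label{eq:Dprime}
\rho\,(m^\sigma+\mu^\sigma)\,m'=\iota y+z .
\end{equation}

\emph{Behavior at infinity.} The ratio $h=j/z$ satisfies $h'=h-(1+h)(1+o(1))/\rho$. For small $\epsilon>0$ and large $x$, this derivative is positive when $h=1/\sigma+\epsilon$ and negative when $h=1/\sigma-\epsilon$. So $h$ cannot return to this band after leaving it. Since $h(k_n)\to1/\sigma$, we conclude that $h\to1/\sigma$, and $j\sim\iota\sim z/\sigma$. By \eqref{eq:Dprime}, $m'\sim\iota$. Differentiating $\chi(j(x))=1/\mu(x)$ then gives
\begin{equation}\label{eq:chiprime}
\chi'(\xi)\sim-\xi^{-2}\qquad(\xi\to0).
\end{equation}

Next regard $j$ as a function of $z$, so that $\iota=z\,dj/dz$. Equation \eqref{eq:D} gives
\[
\iota=F(j,z)-\frac{z^\rho}{\rho\sigma^\rho}+o(z^\rho),\qquad F(j,z)=(e^{-j}-z)^{-1/\rho}-1 .
\]
Since $F_j(0,0)=1/\rho$ is not a positive integer, the equation $zP'=F(P,z)$ has a formal power series solution $z/\sigma+\cdots$. Let $P$ be its truncation at some degree above $\rho$. The difference $d=j-P$ is $O(z)$ and satisfies
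\[
zd'=\big(1/\rho+O(z)\big)d-(1+o(1))\,z^\rho/(\rho\sigma^\rho).
\]
The integrating factor is $z^{-1/\rho}(1+O(z))$, and $z^{-1/\rho}d\to0$. Integrating from $0$ yields
\begin{equation}\label{eq:exp}
j=P(z)+Bz^\rho+o(z^\rho),\qquad\iota=zP'(z)+\rho Bz^\rho+o(z^\rho),\qquad B=-\frac1{(\rho^2-1)\sigma^\rho}\ne0 .
\end{equation}
Insert this in \eqref{eq:C} and integrate. Each of $R$, $g'$ and $G$ is asymptotic to a positive multiple of $z^{1/\rho}$. Therefore $f(p)\sim Kp^\rho$ for some $K>0$. If $\rho>2$, each of the three has relative correction $cz+o(z)$, with its own constant $c$. In that case
\begin{equation}\label{eq:f2}
f(p)=Kp^\rho\big(1+c_0p^\rho+o(p^\rho)\big).
\end{equation}

\step{Step 7 (The exponent is $2$).}

\emph{Non-integer $\rho$ is impossible.} Use the edge limit with $\tau=e^{-k}$. Say that a quantity has \emph{singular part} $c$ if it equals a function of $\tau$ that is smooth near $0$, plus $c\tau^\sigma+o(\tau^\sigma)$. Since $\sigma$ is not an integer, $c$ is unique, and it obeys the chain rule under smooth maps. We compare singular parts in \eqref{eq:B}.

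Put $R_\rho(p)=\int_0^p(y^\rho-z^\rho)\,ds$ and $r=\tau u$. By \eqref{eq:exp}, equation \eqref{eq:A} reads
\[
u=\int_0^pyP'(\tau y)\,ds-\int_0^{p+\tau u}zP'(\tau z)\,ds+\rho BR_\rho\tau^\sigma+o(\tau^\sigma).
\]
The integrals are smooth in $(\tau,u)$, and their $u$-derivative vanishes at $\tau=0$. By the implicit function theorem, $u$ has limit $R/\sigma$ and singular part $\rho BR_\rho$. It follows that $r$ has singular part $0$. So does $\kappa_a$, by \eqref{eq:K}.

On every half-line $[\delta,\infty)$ with $\delta>0$, the function $\chi$ has $\lfloor\rho\rfloor$ bounded derivatives. Indeed, \eqref{eq:D} makes $m$ a $C^{\lfloor\rho\rfloor}$ function of $y-z\in[-1,1]$. Also $m$ is bounded away from $0$ on the half-line, $dy/dx=(1/m-1)y$, and $dz/dx=-z$. Since $\lfloor\rho\rfloor>\sigma$, Taylor's theorem in $\kappa_a$ shows that the right side of \eqref{eq:B} has singular part $0$.

For the left side, put $\xi=\kappa_a+f(r)\sim\tau z/\sigma$ and $\iota_*=\iota(k+f(1-p-r))$. The left side equals
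\[
r+\frac r{\iota_*}+\int_0^r\big[\chi(\xi-f(r)+f(s))-\chi(\xi)\big]\,ds .
\]
The quantity $\iota_*/\tau$ has limit $z/\sigma$ and singular part $\rho Bz^\rho$. So $r/\iota_*$ has singular part $\rho\sigma B(zR_\rho-z^\rho R)/z^2$. By \eqref{eq:chiprime} and $f(s)\sim Ks^\rho$, the integral is $\sim K'R^{\rho+1}\tau^\sigma/z^2$, where $K'$ does not depend on $p$. Therefore
\[
\rho\sigma B\,(zR_\rho-z^\rho R)+K'R^{\rho+1}=0\qquad\text{for all }p .
\]
Both $R$ and $R_\rho$ are unchanged by $p\mapsto1-p$. Subtracting the equations at $p$ and $1-p$ gives $(y-z)R_\rho=(y^\rho-z^\rho)R$. This says that $R_\rho/R$ is constant, and letting $p\to0$ shows that the constant is $1$. Differentiating gives $y-y^\rho=z-z^\rho$.

Near $z=0$, this makes $j$ an analytic function of $z-z^\rho$. With $t=z/\sigma$,
\[
j=t-\sigma^\sigma t^\rho+\tfrac{\rho+1}2t^2+o(t^2),\qquad\iota=t-\rho\sigma^\sigma t^\rho+(\rho+1)t^2+o(t^2).
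\]
Substituting in \eqref{eq:D} gives
\[
0=\big((\rho+1)\sigma^\rho-1\big)t^\rho-\tfrac{\rho^2}2t^2+O(t^{1+2\sigma})+o(t^2).
\]
If $\sigma>\frac12$, nothing can cancel the $t^2$ term, since $\rho\ne2$. If $\sigma\le\frac12$, the $t^\rho$ term dominates. Its coefficient is nonzero, because $\sigma^{1+\sigma}$ is increasing and so $(\rho+1)\sigma^\rho\le\frac52\cdot2^{-3/2}<1$. Both cases are contradictions.

\emph{Integer $\rho\ge3$ is impossible.} We expand the vertex limit to second order in $t=f(\theta)=j(X)$. The constants $c_i$ and $A_i$ below do not depend on $x$. The two sides of \eqref{eq:key} are
\[
\pi_b\Big[\chi(x)-\frac{\rho\,m^\rho\chi'(x)}{\rho+1}\,t+o(t)\Big]\qquad\text{and}\qquad\theta\Big[1+\frac{z}{\rho+1}\,t+o(t)\Big].
\]
The first uses $\kappa_c=x-f(\pi_b)$ and $f(\pi_b)\sim tm^\rho$. The second uses $\iota(\kappa_c+f(1-s))\sim zf(s)$, uniformly for $s\le\theta$. Thus $\pi_b/\theta=m+Nt+o(t)$ and $\pi_c/\theta=\mu-Nt+o(t)$, where $N=(mz-\rho m^\rho m')/(\rho+1)$. By \eqref{eq:f2} and \eqref{eq:D},
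\begin{equation}\label{eq:lhs}
f(\pi_b)-f(\pi_c)=t(y-z)\big[1+c_1t(m^\rho+\mu^\rho-1)\big]+\rho(m^\sigma+\mu^\sigma)Nt^2+o(t^2).
\end{equation}
By \eqref{eq:Dprime}, $(\rho+1)(m^\sigma+\mu^\sigma)N=m\mu^\sigma z-\mu m^\sigma y$.

Translate so that $V(\{b,c\})=0$. Then $e^{q_b}=y$ and $e^{q_c}=z$, and
\[
X-q_a=f(\pi_b)+\psi(q_c-q_a)=t(m^\rho+z)+o(t).
\]
Expansion \eqref{eq:exp} gives $e^{-X}=\sigma t(1+c_2t+o(t))$. With $\psi(j(x)-x)=j(x)$, it also gives $\psi(s)=e^s/\sigma+c_3(e^s/\sigma)^2+o(e^{2s})$ as $s\to-\infty$. Hence
\begin{equation}\label{eq:rhs}
\psi(q_b-q_a)-\psi(q_c-q_a)=t(y-z)\big[1+t\big(c_2+m^\rho+z+c_3(y+z)\big)\big]+o(t^2).
\end{equation}
The left sides of \eqref{eq:lhs} and \eqref{eq:rhs} agree by \eqref{eq:kappa}. Also $m^\rho+z=\frac12(m^\rho+\mu^\rho+y+z)$ by \eqref{eq:D}. Comparing coefficients of $t^2$,
\[
m\mu^\sigma z-\mu m^\sigma y=(y-z)\big[A_0+A_1(m^\rho+\mu^\rho)+A_2(y+z)\big].
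\]
Since $m'>0$, we may use $m$ as the variable. Substitute $y=z+m^\rho-\mu^\rho$. The equation becomes linear in $z$, with coefficients polynomial in $m$. The coefficient of $z$ is $m\mu^\sigma-\mu m^\sigma-2A_2(m^\rho-\mu^\rho)$. If it vanished identically, then $m=1$ would give $A_2=0$, and then $\sigma=1$. So $y$ and $z$ are rational functions of $m$ whose difference is a polynomial.

They satisfy $m\,dy/y+\mu\,dz/z=0$, because $\iota=\mu/m$. Let $\alpha$ and $\alpha'$ be the orders of $y$ and $z$ at a point $m_0\in\mathbb C$. Taking residues gives $m_0\alpha+(1-m_0)\alpha'=0$. At a pole we would have $\alpha=\alpha'<0$, which is impossible. At a common zero, $m_0$ would be real with $m_0^\rho=(1-m_0)^\rho$. Then $m_0=\frac12$ and $\alpha+\alpha'=0$, which is also impossible. So $z$ is a polynomial that can vanish only at $m=1$. Since $z\sim\sigma\mu$, we get $z=\sigma\mu$. Then $m\,dy/y=dm$, so $y$ is a multiple of $m$. But $y-z=m^\rho-\mu^\rho$ is not affine when $\rho\ge3$.

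\emph{The exponent $\rho=2$.} Now \eqref{eq:D} reads $m-\mu=y-z$. The function $\phi=y+z-1$ satisfies
\[
\frac{d\phi}{dx}=\frac{\mu y-mz}{m}=-\frac{y-z}{2m}\,\phi=-\big(\tfrac12+o(1)\big)\phi .
\]
So either $\phi\equiv0$ or $|\phi|=e^{-x/2+o(x)}$. Since $\phi=O(e^{-x})$, we get $y+z=1$, $m=y$ and $\mu=z$. The relation $I\,dz/dp=y+z/\iota=2y$ from Step~6, multiplied by $z$, is \eqref{eq:target} with $\lambda=0$.

\step{Step 8 (The tangent systems).}
Let primes denote derivatives in $p$. By \eqref{eq:target}, $R'=1-2z$ and
\[
(yz-\lambda R)'=R'(z'-\lambda)=\frac{2R'}R\,(yz-\lambda R).
\]
So $yz-\lambda R=CR^2$ for a real constant $C$. Then $z'=\lambda+2CR$ and $z''=-4C(z-\frac12)$. Since $z(\frac12)=\frac12$, the function $z-\frac12$ is a multiple of $\sin(\omega(2p-1))/\omega$, where $\omega^2=C$. As $z$ increases strictly from $0$ to $1$, we get $C\le\varpi^2/4$ and $y=y_C$. So $g$ is the function of a tangent system. By \eqref{eq:rec}, $g$ determines $V$ and $\pi$. Hence \eqref{eq:tangent} holds on every menu of at most three actions. This proves (B).

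\step{Step 9 (The fourth action).}
Let $|\A|\ge4$, still with $\beta=1$. By \eqref{eq:yC}, $f(p)\sim Kp^\rho$ as $p\to0$, where now $\rho=1$ if $C<\varpi^2/4$ and $\rho=2$ if $C=\varpi^2/4$. Take $|\B|\le3$ and add an action $0$ with Q-value $t\to\infty$. Then $f(1-\pi_0)=j(t-V(\B)+o(1))\sim e^{-t}Z(\B)$. The value in \eqref{eq:tangent} is smooth, so \eqref{eq:reveal} gives $\pi_a/(1-\pi_0)\to m_a$, where $m_a=w_a\,\partial\log Z(\B)/\partial w_a$. Thus $e^tf(\pi_a)\to Z(\B)m_a^\rho$. By induction on $|\B|$, the limit $U(\B)=\lim_{t\to\infty} e^t\big(V(\B\cup\{0\})-t\big)$ exists, with $U(\emptyset)=0$ and
\begin{equation}\label{eq:U}
U(\B)=U(\B\setminus a)+Z(\B)\,m_a^\rho\qquad\text{for every }a\in\B .
\end{equation}

Suppose $\rho=1$. Then $U(\{a,b\})=w_a+w_b$. On a triple, put $Y=Z-w_1-w_2-w_3$. Equation \eqref{eq:U} says that $w_a\,\partial Y/\partial w_a$ does not depend on $a$. Since $Y$ is homogeneous of degree one, each of these terms equals $Y/3$. So $Y=c\,(w_1w_2w_3)^{1/3}$ for a constant $c$. On the other hand $Y=-C\eta^2w_1w_2w_3$, and $\eta\le T(\frac12)/\min(w_1,w_2)$. So $Y=O(w_3)$ as $w_3\to0$. This forces $c=0$ and $C=0$.

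Suppose $\rho=2$. The three angles $\omega\pi_a$ sum to $\varpi/2$, so the pairwise products of their tangents sum to $1$. Hence
\[
Z=w_1+w_2+w_3-\big(w_1^{-1}+w_2^{-1}+w_3^{-1}\big)^{-1}.
\]
At $w=(1,1,2)$ we have $Z=\frac{18}5$, $m_1=\frac7{30}$ and $m_3=\frac8{15}$. On pairs, \eqref{eq:U} gives $U(\{2,3\})=\frac73$ and $U(\{1,2\})=\frac32$. Removing action $1$ and removing action $3$ then give
\[
U(\{1,2,3\})=\frac73+\frac{49}{250}=\frac{1897}{750}\qquad\text{and}\qquad U(\{1,2,3\})=\frac32+\frac{128}{125}=\frac{1893}{750},
\]
a contradiction. So $C=0$, and in the original units $g(x)=1-e^{-\beta x}$.

\step{Step 10 (Soft Bellman equation).}
For this $g$, the values $\frac1\beta\LSE(\beta q)$ solve \eqref{eq:rec} on menus of every size. Uniqueness of the root gives (iii), and Value IIA gives (i). Statement (ii) follows from the standard identity
\[
\hat\pi\cdot q+\tfrac1\beta H(\hat\pi)=\tfrac1\beta\LSE(\beta q)-\tfrac1\beta\mathrm{KL}(\hat\pi\,\|\,\pi).
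\]
Finally, in both (A) and (B) the menu value is $1$-Lipschitz by Step~1. The Bellman operator is therefore a $\bar\gamma$-contraction in the sup norm and has a unique fixed point.
\end{proof}

\subsection{Stronger and weaker axioms}

With three actions, either of two familiar conditions removes the extra parameter.

\begin{corollary}\label{cor:three}
Let $|\A|=3$ and assume Axioms~\ref{ax:iia} and~\ref{ax:mono}. Then (i)--(iii) hold if the odds of two actions do not depend on the third Q-value. They also hold if $\partial V/\partial q_a=\pi_a$ on pairs.
\end{corollary}
\begin{proof}
Under the first condition, let $q_3\to\infty$ in $T(\pi_1)/T(\pi_2)=w_1/w_2$. Since $T(p)\sim p$ at $0$, the constant odds are $w_1/w_2$. Letting $q_3\to-\infty$ gives the same odds on the pair. The second condition gives these odds on the pair directly. In either case $T(p)/T(1-p)=p/(1-p)$ for all $p$. Letting $p\to0$ gives $T(1-)=1$, so $C=0$.
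\end{proof}

The policy axioms of \citet{pitis2026} imply Axiom~\ref{ax:mono}(a), by Luce's argument, and they imply the first condition of the corollary. Theorem~\ref{thm:main} and Corollary~\ref{cor:three} thus recover the earlier theorem for every $|\A|\ge3$. In the other direction, cyclic monotonicity cannot be dropped, however many actions there are.

\begin{proposition}\label{prop:free}
For any finite $\A$, every increasing homeomorphism $g:(0,\infty)\to(0,1)$ arises from a system that satisfies \eqref{eq:limit}, Value IIA, value monotonicity, and responsiveness.
\end{proposition}
\begin{proof}
Put $g(0)=0$ and define $V$ recursively by \eqref{eq:rec}. To see that a root exists, let $b$ maximize $V(\B\setminus b)$ and evaluate the sum at $v=V(\B\setminus b)$. For $|\B|=2$ it is less than $1$ because $g<1$. For $|\B|\ge3$ it is less than $\sum_{a\ne b}g\big(V(\B\setminus b)-V(\B\setminus\{a,b\})\big)=1$. The sum increases continuously to $|\B|$, so there is a unique root. Define $\pi$ by Value IIA. By induction, $V(\B)$ is strictly increasing in each $q_a$, and hence so is $\pi_a$. As $q_a\to-\infty$, induction gives $V(\B\setminus b)\to V(\B\setminus\{a,b\})$ for $b\ne a$, where $V(\emptyset)=-\infty$. For any fixed $v>V(\B\setminus a)$, the sum in \eqref{eq:rec} therefore eventually exceeds $1$. This gives \eqref{eq:limit}.
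\end{proof}

\section{Consequences for Exploration Rules}

It is easy to check that a given exploration rule violates Value IIA for its usual value function. One might hope to repair this by valuing menus differently. The theorem rules out every such repair.

\begin{corollary}\label{cor:rl}
Let $|\A|\ge4$. Suppose that on each menu the policy is responsive and is one of the following:
\begin{itemize}
\item[(a)] a maximizer of $\hat\pi\cdot q-\Omega^\B(\hat\pi)$, for any penalty $\Omega^\B$ that does not depend on $q$;
\item[(b)] the law of $\arg\max_a(q_a+\varepsilon^\B_a)$, for any noise vector whose law does not depend on $q$.
\end{itemize}
If some monotone value function satisfies Section~\ref{sec:setting} and Value IIA with this policy, then the policy is softmax with one temperature on all menus, and the value is log-sum-exp.
\end{corollary}
\begin{proof}
Both kinds of policy satisfy \eqref{eq:cm}, as shown in Section~\ref{sec:motivation}. Apply Theorem~\ref{thm:main}(A).
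\end{proof}

This covers log-barrier regularization, Tsallis regularization with index below one, and nested logit. It also covers Gaussian Thompson sampling with any fixed nonsingular covariance. The penalty or the noise may favor particular actions and may change from menu to menu.

\section{Discussion}

\subsection{Related foundations}

\begin{table}[ht]
\centering\footnotesize
\caption{Axiomatic routes to Boltzmann choice.}\label{tab:routes}
\begin{tabular}{lll}
\toprule
\textbf{Source}&\textbf{Main condition on the policy}&\textbf{Conclusion}\\
\midrule
\citet{luce1959}&IIA&Logit in some utility\\
\citet{yellott1977}&IIA and i.i.d.\ additive noise&Gumbel noise\\
\citet{fudenberg2015}&IIA and a separable penalty&Entropy penalty\\
\citet{sandomirskiy2026}&Consistency on product menus&Random coefficients logit\\
\midrule
\citet{pitis2026}, with Value IIA&IIA&Softmax and soft Bellman\\
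Theorem~\ref{thm:main}, with Value IIA&Cyclic monotonicity&Softmax and soft Bellman\\
\bottomrule
\end{tabular}
\end{table}

The closest work is \citet{pitis2026}, to which the setting, Value IIA, and the form of conclusions (i)--(iii) are due. Table~\ref{tab:routes} lists other routes. \citet{sandomirskiy2026} also avoid IIA. Their axiom concerns products of unrelated decisions and uses menus of unbounded size, and their representation is of choice probabilities rather than menu values. \citet{kroft2021} single out Gumbel noise within additive random utility models by the way demand shifts with variety. The link between cyclic monotonicity, convex potentials, and regularized choice is standard \citep{rockafellar1970,mcfadden2012,feng2015}.

Several ingredients of the proof have precedents. Recursion \eqref{eq:rec} is a nonlinear analogue of the potential of \citet{hart1989}. Step~3 adapts the classical envelope construction for first-order partial differential equations. Its second claim parallels the constancy of continuous solutions of conservation laws along characteristics \citep{dafermos2006}. The limits in Steps~5 and~6 follow the methods of regular variation \citep{bingham1987}.

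The endpoint $C=\varpi^2/4$ has a geometric meaning. Form a triangle with side lengths $\sqrt{w_a+w_b}$, and let $\alpha_a$ be its angle at vertex $a$. Since $\cot\alpha_a$ is proportional to $w_a$, the policy is $\pi_a=1-2\alpha_a/\varpi$. The vertices are the centers of three orthogonal circles with radii $\sqrt{w_a}$. That such angles form a gradient in the log radii is a known principle of circle packing \citep{colin1991,chow2003}.

\subsection{Normative reading}

A designer need not find Policy IIA appealing in order to be bound by it. With four actions, any responsive optimizing agent that accepts the value axioms must satisfy it. The result also transfers the usual objections. A designer who rejects Policy IIA, for instance because some actions are near-duplicates, cannot keep the value axioms by changing the regularizer or the noise.

\subsection{Limitations and open questions}

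\textbf{Value IIA remains an assumption.} We show how much it implies, but we do not derive it from a model of learning.

\textbf{Responsiveness.} This condition excludes sparsemax and $\varepsilon$-greedy from the start, as the policy axioms of \citet{pitis2026} do. We have not classified the solutions without it.

\textbf{Bounded or approximate axioms.} The proof uses exact equalities and arbitrarily large gaps between Q-values. We do not know whether the conclusion holds on a bounded range, or whether approximate Value IIA forces an approximately Boltzmann policy.

\subsection{Conclusion}

For a responsive optimizing agent with monotone values and at least four actions, Value IIA determines both the softmax policy and the soft Bellman equation. With three actions exactly one further parameter remains.

\end{document}
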